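# Almost Sure Termination of L* on Nonregular Black-Boxes: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tools that learn automata from recurrent neural networks (RNN) cut the learning loop short, because the language of the network may not be regular. This paper determines when the probably approximately correct (PAC) version of L* stops by itself on every target. Suppose that test words are drawn by appending uniform letters from Σ with continuation probability $q$. With the usual sample sizes, L* terminates almost surely on every language if and only if $q\le 1/|\Sigma|$. Above this threshold, an explicit decidable language makes it run forever with positive probability, however its free choices are resolved. Two changes each remove the obstruction. First, L* terminates almost surely for all languages and distributions exactly when its sample sizes satisfy $\liminf \mu_i/\ln i<\infty$, which is compatible with the PAC guarantee. Second, a breadth-first variant that turns counterexample suffixes into columns terminates almost surely on every language, for every $q$, with the usual sample sizes. We also find the worst-case learning exponents of both algorithms. Writing $q=|\Sigma|^{-\alpha}$, the expected number of hypotheses with error above $\eta$ is $\eta^{-1/\alpha+o(1)}$ for L* and $\eta^{-1/(1+2\alpha)+o(1)}$ for the variant.

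**Keywords:** active automata learning; probably approximately correct learning; almost sure termination; recurrent neural networks

## 1. Introduction

A deterministic finite automaton (DFA) can be drawn, inspected and model-checked, which makes it an attractive description of an opaque sequence classifier. Mayr, Yovine and Visca [1] use this to verify RNN. They place a network $C$ and a requirement inside one black-box, whose language $\Psi(C)$ is the set of violations. They then learn this language with Angluin's algorithm L* [2], answering equivalence queries by random sampling.

The termination proof of L* counts the states of the target, so it does not apply when $\Psi(C)$ is nonregular. For this reason, [1] relies on Bounded-L* [3], which is interrupted at a prescribed number of states. The interrupted algorithm may return an automaton that has failed its test, and the main estimate of [1] measures the resulting loss of accuracy. Other work imposes a maximum number of iterations for the same reason [4].

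Nonregularity, however, only implies that every hypothesis is wrong somewhere. A wrong hypothesis can still pass a finite test. Whether this eventually happens depends on how fast the error falls compared with how fast the tests grow. We therefore ask: *if the bound is removed from Bounded-L\*, does it terminate with probability one?*

We give three answers. For geometric word distributions there is a sharp threshold, above which some target makes L* diverge (Theorem 2). For arbitrary distributions, we characterize the sample sizes that guarantee termination (Theorem 3). Finally, a different treatment of counterexamples produces only $O(1/\eta)$ hypotheses of error above $\eta$ in expectation, with a constant independent of the target, for a broad class of distributions (Theorem 4).

Section 2 fixes the model. Section 3 analyzes L*, and Section 4 analyzes the variant. Section 5 works out two cases. Sections 6 and 7 contain related work and conclusions.

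## 2. Learning with Sampled Equivalence Queries

### 2.1. Tests and Stopping Times

Let $\Sigma=\{0,\dots,s-1\}$ with $s\ge2$, and let $\lambda$ be the empty word. The target is any language $C\subseteq\Sigma^*$, identified with its indicator function. For property checking, read $\Psi(C)$ for $C$. Words are drawn from a distribution $\mathcal D$. The *geometric* distribution with parameter $q\in(0,1)$, used for instance in [4], is

$$\mathcal D_q(w)=(1-q)\beta^{|w|},\qquad \beta=q/s .$$

We write $\alpha=\log_s(1/q)$. A word drawn from $\mathcal D_q$ begins with $u$ with probability $\beta^{|u|}$.

At iteration $i$, the learner uses membership queries to build a DFA $A_i$, whose error is $e_i=\mathcal D(A_i\oplus C)$. The oracle **EQ** draws $\mu_i$ independent words and returns the first misclassified one, $w_i$. If there is none, the learner stops. We call the stopping iteration $\tau$. A *schedule* is a nondecreasing sequence $(\mu_i)$ of positive integers. The *standard schedule* [1,2], for $\epsilon,\delta\in(0,1)$, is

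$$\mu_i=\left\lceil (i\ln2-\ln\delta)/\epsilon\right\rceil .$$

We take learners to be deterministic. Random choices are handled by conditioning on them.

It is convenient to study the *unstopped run*. Fix an infinite *stream* of independent words. Iteration $i$ reads new words from it until it finds a misclassified word $w_i$. Let $\kappa_i$ be the number of words read. If $e_i=0$, put $\kappa_i=\infty$ and $e_j=0$ for $j>i$. We may then take $\tau=\min\{i:\kappa_i>\mu_i\}$. For $\eta\in(0,1)$, let

$$N(\eta)=|\{i:e_i>\eta\}|$$

in the unstopped run. This quantity does not depend on the schedule.

**Lemma 1.** *For every learner, schedule, $t\ge1$ and $\eta\in(0,1)$,*

$$\mathbb P[\tau=\infty]=\mathbb E\prod_{i\ge1}\bigl(1-(1-e_i)^{\mu_i}\bigr),\tag{1}$$

$$\mathbb P[\tau\ge t]\le \frac{\mathbb E N(\eta)+(1-\eta)^{-\mu_t}}{t}.\tag{2}$$

**Proof.** Given the past, $\kappa_i$ is geometric with parameter $e_i$ and independent of $w_i$. The hypotheses depend only on the counterexamples, so conditioning on all counterexamples gives (1).

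Let $Y$ count the iterations $i\le\min(\tau,t)$ with $e_i\le\eta$. Once reached, each of them is the last with probability at least $(1-\eta)^{\mu_t}$. Hence $(1-\eta)^{\mu_t}\,\mathbb EY\le1$. Since $\min(\tau,t)\le N(\eta)+Y$, Markov's inequality gives (2). □

### 2.2. The Algorithm L*

L* maintains a prefix-closed set $S$ and a suffix-closed set $E$ of *columns*, both initially $\{\lambda\}$. The *row* of any word $u$ is $(C(uv))_{v\in E}$. There are three kinds of step.

- A *closing step* adds to $S$ a word of $S\Sigma$ whose row is not that of any word in $S$.
- A *consistency step* adds a column $bv$, where $b\in\Sigma$, $v\in E$, and some $u,u'\in S$ with equal rows satisfy $ubv\in C$ and $u'bv\notin C$.
- A *counterexample step* adds all prefixes of $w_i$ to $S$.

When neither of the first two steps applies, L* builds its hypothesis. The states are the rows of $S$, and the initial state is the row of $\lambda$. For $u\in S$, the row of $u$ is accepting if $u\in C$, and the letter $b$ leads from it to the row of $ub$. This DFA agrees with $C$ on $S$ [2].

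This is Algorithm 1 of [1] without the state bound. Our results hold for every order and choice of closing and consistency steps.

Each iteration is finite for every target. Indeed, consider $|S|$ minus the number of distinct rows of $S$. A consistency step decreases this quantity and a closing step preserves it. Moreover, at most $2^{|E|}$ closing steps can be consecutive.

The next lemma adapts the usual argument for learning under a discrete distribution [5].

**Lemma 2.** *If $W$ is finite and $\mathcal D(W)\ge1-\eta/2$, then L\* satisfies $\mathbb EN(\eta)\le2|W|$ on every target. Under $\mathcal D_q$, this gives $\mathbb EN(\eta)\le 2s(2/\eta)^{1/\alpha}$.*

**Proof.** When $e_i>\eta$, the counterexample lies in $W$ with conditional probability at least $1/2$. No word is a counterexample twice, which gives the first bound. For the second, let $W$ consist of the words shorter than the least $J$ with $q^J\le\eta/2$. □

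## 3. Termination of L*

Lemma 2 would also hold for a learner that merely memorized its counterexamples. We show that, in the worst case, L* has the same exponent as that learner.

### 3.1. A Hard Target

The construction exploits the fact that L* creates a column only to repair an inconsistency. Many words of our target share a short suffix. By the time the state preceding that suffix appears in the table, it is usually already identified by two columns learned from shorter words. No inconsistency then arises, and the shared suffix does not become a column.

Fix an integer $r\ge3$. We use a tree with levels $k\ge-r$. For $k\le0$, level $k$ has a single node $o_k$, with address $\lambda$. For $k\ge1$, its nodes are the words of length $k^2$, each being its own address. The parent of a node is the node on the preceding level whose address is a prefix of its own. A node counts as its own ancestor, and its other ancestors are *strict*.

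For $y$ at level $k\ge1$, let $\hat y$ be its ancestor at level $k-r$. Let $x(y)$ be what remains of $y$ after deleting the address of $\hat y$. Its length is

$$\ell_k=k^2-\max(k-r,0)^2,$$

which is nondecreasing and satisfies $1\le\ell_k\le2rk$. For $a\in\{0,1\}$, put

$$h_a(y)=0^{k+r}\,1\,a\,y .$$

None of these words is a prefix of another.

We define an infinite deterministic partial automaton $\mathcal A_r$. Its *entry states* are the word $1$ and all prefixes of the words $h_a(y)00$. The initial state is $\lambda$, and $u\xrightarrow{b}ub$ whenever both are entry states. The other states are:

- $m(z)$ for every node $z$;
- $c(y)$ and $d(y)$ for every node $y$ of positive level;
- $\langle z,v\rangle$ for every node $z$ of level $j>-r$ and every word $v$ with $|v|\le\ell_{j+r}$.

The remaining transitions, for $y$ of positive level, $a\in\{0,1\}$ and $b\in\Sigma$, are

$$h_a(y)00\xrightarrow{a}\langle\hat y,x(y)\rangle,\qquad \langle z,bv\rangle\xrightarrow{b}\langle z,v\rangle,\qquad \langle z,\lambda\rangle\xrightarrow{0}m(z),$$

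$$m(y)\xrightarrow{1}c(y)\xrightarrow{0}d(y)\xrightarrow{0,1}\langle\hat y,x(y)\rangle,\qquad c(y)\xrightarrow{1}m(\operatorname{parent}(y)),$$

$$m(o_k)\xrightarrow{1}m(o_{k-1})\quad(-r<k\le0),\qquad 1\xrightarrow{0}m(o_{-r}).$$

The only accepting state is $m(o_{-r})$. Let $C_r$ be the language accepted. It contains $10$, and all its other words begin with $0^{r+1}$ and end with $1$. It is decidable, so it is recognized by a rational-weight RNN in the unbounded-precision model of [6].

We call $c(y)\xrightarrow{1}m(\operatorname{parent}(y))$ the *shortcut of $y$*. We call $\{c(y),h_a(y)0\}$ and $\{d(y),h_a(y)00\}$ pairs of *twins* at $y$.

**Lemma 3.** *Suppose that distinct states $p,p'$ accept a common word and are not twins. Then the two accepting paths simultaneously take shortcuts into the same state $m(z)$. Moreover:*

1. *if $p=\langle z_1,\lambda\rangle$, then $p'=\langle z_2,\lambda\rangle$, where $z$ is a strict ancestor of both $z_1$ and $z_2$;*
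2. *if $p$ is a prefix of $h_a(y)$, then $z$ is a strict ancestor of $y$.*

**Proof.** The paths end in the same state. Where they first meet, they use distinct transitions with the same letter and target. These are either two shortcuts, or the $a$-transitions out of some $d(y)$ and $h_a(y)00$. In the latter case the preceding states, if any, are $c(y)$ and $h_a(y)0$. These are entered by different letters, so $p,p'$ would be twins.

Now follow both paths backwards from the shortcuts into $m(z)$. A pair of $c$-states of equal level is preceded by a pair of $m$-states of equal level. From a pair $m(z_1),m(z_2)$, the letter $1$ leads back to another pair of $c$-states. The letter $0$ leads back to $\langle z_1,\lambda\rangle,\langle z_2,\lambda\rangle$, and then through pairs $\langle z_1,v\rangle,\langle z_2,v\rangle$ until $v$ has maximal length. The three letters before that, read forwards, have the form $10b$ or $00b$. In the first case both paths come from $m$-states of equal level. In the second they come from $h_b(y_1),h_b(y_2)$, with $y_1,y_2$ of equal level. All nodes met are strict descendants of $z$. This proves item 1.

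In item 2, the backward walk reaches such a pair $h_b(y_1),h_b(y_2)$, say of level $k$. The states $p,p'$ are distinct prefixes of these words and have equal length. Thus $p$ extends their common prefix formed by $0^{k+r}1b$ and the address of $z$. Hence $y$ has level $k$ and lies strictly below $z$. □

### 3.2. Analysis of the Stream

A *stem* is a word $\sigma_a(y)=h_a(y)\,00a\,x(y)$. It leads to $\langle\hat y,\lambda\rangle$, and we say that it *depends on* every ancestor of $\hat y$. Once a path leaves the entry states, its nodes only move up the tree. This gives the following fact.

**(†)** A word leading to $\langle z,\lambda\rangle$ has as a prefix a stem that depends on all ancestors of $z$. A word leading to $c(y)$ or $d(y)$ has as a proper prefix a stem that depends on $y$.

The two *lessons* of a node $y$ of level $k\ge1$ are the words $\sigma_a(y)01^n\in C_r$, for $a\in\{0,1\}$. Here $n=\max(k,2k-r)\le2k$.

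Given the stream, call a node $y$ of positive level *late* if some word beginning with a stem that depends on $y$ occurs before both lessons of $y$ have occurred. Call it *safe* if none of its strict ancestors has a late child. A safe node is not late. Its ancestors of positive level are safe, and so are their siblings. A shortcut is *safe* if its node is.

Let $\Gamma$ be the event that $w_1=10$, that $|w_2|\le r$, and that at least half of the nodes of each positive level are safe.

**Lemma 4.** *For L\* on $C_r$ under $\mathcal D_q$, we have $\mathbb P[\Gamma]\to1$ as $r\to\infty$. On $\Gamma$, the word $w_2$ is not a prefix of any word of $C_r$.*

**Proof.** The hypothesis $A_1$ is empty, so $\mathbb P[w_1\ne10]\le q^r/\mathcal D_q(10)$. If $w_1=10$, one consistency step follows and no closing step applies. This gives $S=\{\lambda,1,10\}$ and $E=\{\lambda,0\}$. The resulting $A_2$ accepts $10$ and $010$, and every word it accepts ends in $10$. Consequently,

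$$\mathbb P\bigl[|w_2|>r\mid w_1=10\bigr]\le q^r/\mathcal D_q(010).$$

If $|w_2|\le r$, then $w_2$ is wrongly accepted. It therefore ends in $10$ and differs from $10$, so no word of $C_r$ extends it.

Let $n_k=k^2+k+r+5+\ell_k$ be the length of a stem of level $k$. Then $n_k-n_j\ge k^2-j^2$ for $k\ge j$. Fix $y$ at level $j\ge1$. The probability that a random word begins with a stem depending on $y$ is at most

$$\sum_{k\ge j+r}2s^{k^2-j^2}\beta^{n_k}\le2\beta^{n_j}\sum_{k\ge j+r}q^{k^2-j^2}\le\frac{2\beta^{n_j}q^{2rj}}{1-q}.$$

Each lesson of $y$ has probability at least $(1-q)\beta^{n_j+2j+1}$. For disjoint sets $X$ and $Y$, the stream meets $X$ before $Y$ with probability at most $\mathcal D_q(X)/\mathcal D_q(Y)$. Therefore

$$\mathbb P[y\text{ is late}]\le 4q^{2rj}\beta^{-2j-1}(1-q)^{-2}.$$

A late node of level $j$ makes at most a fraction $s^{-(j-1)^2}$ of any level unsafe. Let $U$ be the sum of these fractions over all late nodes. Level $j$ has $s^{j^2}$ nodes, so

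$$\mathbb EU\le\frac{4}{q(1-q)^2}\sum_{j\ge1}\bigl(s^4q^{2r-2}\bigr)^j .$$

This tends to zero as $r\to\infty$. By Markov's inequality, $\mathbb P[U>1/2]\to0$. □

### 3.3. Analysis of the Observation Table

**Proposition 1.** *On $\Gamma$, each $A_i$ accepts at most $i-1$ lessons of safe nodes.*

**Proof.** Fix a stream in $\Gamma$. The hypotheses $A_1,A_2$ accept no lessons. Consider the run from the moment the prefixes of $w_2$ have been added. From then on, $w_2\in S$, and it and all its extensions have the zero row. Hence closing steps add only words with nonzero rows, and the zero row is a rejecting sink in every hypothesis.

Call $y$ *ready* if both $h_0(y)0$ and $h_1(y)0$ have nonzero rows. A ready node stays ready. We prove two invariants.

**(I1)** No column is accepted, from any state of $\mathcal A_r$, along a path containing a safe shortcut.

**(I2)** If $y$ is safe and $S$ contains a stem depending on $y$, then $y$ is ready.

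They hold initially, since $E=\{\lambda,0\}$ and $S$ contains no stem. We first derive two consequences. Call a state *covered* if, for some safe $y$ and some $a$, it is a prefix of $h_a(y)$ or is reachable from $h_a(y)$ or $c(y)$.

*Claim A. Assume (I1) and (I2). If $u,u'\in S\cup S\Sigma$ have the same nonzero row and $u$ leads to a covered state $p$, then $u'$ also leads to $p$.*

Let $y$ witness that $p$ is covered. The word $u'$ leads to some state $p'$, and $p,p'$ accept a common column. Suppose $p\ne p'$.

If they are not twins, Lemma 3 gives a shortcut into some $m(z)$ on that column. The node $z$ is a strict ancestor of $y$. This follows from item 2 if $p$ is a prefix of $h_a(y)$, and otherwise from the fact that nodes move up. So the shortcut is safe, contrary to (I1).

If they are twins at $y_1$, then $y_1$ is an ancestor of $y$ and is safe. One of $u,u'$ leads to $c(y_1)$ or $d(y_1)$. By (†), prefix-closure and (I2), the node $y_1$ is ready. Hence $c(y_1)$ accepts two columns $00v_0$ and $01v_1$. By suffix-closure, $d(y_1)$ accepts the columns $0v_0$ and $1v_1$. In each case the twin accepts only one of the two, so the rows differ. This proves Claim A.

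*Claim B. If a hypothesis is built while (I1) and (I2) hold, and accepts a lesson of a safe node, then every prefix of that lesson has a nonzero row.*

The run of the hypothesis on the lesson avoids the zero row. We show by induction that, after a prefix $u$, its state is the row of some $\bar u\in S$ that leads to the same state of $\mathcal A_r$ as $u$. For $u=\lambda$, take $\bar u=\lambda$. If the next letter is $b$, then $\bar ub$ leads to the same covered state as $ub$. Its row is the next state of the hypothesis, so it is nonzero. Some word of $S$ has that row, and Claim A completes the induction. Since $u$ and $\bar u$ have equal rows, Claim B follows.

We now check that each step preserves the invariants.

*Consistency steps.* Only (I1) can fail. Suppose that the step adds $bv$, with witnesses $u,u'\in S$ such that $ubv\in C_r$ and $u'bv\notin C_r$. Since $v$ satisfies (I1), an offending path starts with a safe shortcut into some $m(z)$, and $b=1$.

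The state $m(z)$ has no twin, and all shortcuts reachable from it are safe. By Lemma 3 and (I1), it is the only state accepting $v$. Thus $u1$ leads to $m(z)$, so $u$ leads to $c(y)$ for a child $y$ of $z$. This child is safe. By (†) and (I2) it is ready, so $u$ has a nonzero row. Claim A now says that $u'$ also leads to $c(y)$, a contradiction.

*Closing steps.* Only (I2) can fail. Suppose that the added word $u$ is a stem depending on a safe node $y$. It leads to some $\langle z_1,\lambda\rangle$, where $y$ is an ancestor of $z_1$. Its row is nonzero, so $uv\in C_r$ for some column $v$, and $v\ne\lambda$. That column came from a consistency step, so $S$ already contained a word $u'$ with $u'v\in C_r$.

By Lemma 3, $u'$ leads to some $\langle z_2,\lambda\rangle$. Either $z_2=z_1$, or the paths on $v$ take shortcuts into $m(z)$ for a common strict ancestor $z$. In the second case, (I1) prevents $z$ from being a strict ancestor of $y$. As $y$ and $z$ are both ancestors of $z_1$, it follows that $y$ is an ancestor of $z$. In both cases, $y$ is an ancestor of $z_2$. By (†), $S$ already contained a stem depending on $y$, so $y$ is ready.

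*Counterexample steps.* Again only (I2) can fail. Suppose that $w_i$ begins with a stem depending on a safe node $y$. Since $y$ is not late, both its lessons were read earlier. They were not read in iterations 1 or 2, where they would have been counterexamples. Each lesson was either accepted by the hypothesis then under test, or was a counterexample and was accepted by the next hypothesis. In both cases, the accepting hypothesis was built before the present step. Claim B shows that $y$ is ready.

The invariants therefore hold throughout. Suppose finally that $A_i$ accepts the lesson beginning with $h_a(y)$, where $y$ is safe. By Claim B, the state $h_a(y)$ accepts some column. Let $v$ be the first such column to be created. By Lemma 3 and (I1), no other state accepts $v$, and only one word leads to this state. So $h_a(y)$ was a witness of the consistency step that created $v$. Just before that step, it belonged to $S$ and had the zero row.

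It was therefore not added by a closing step, and it is a prefix of one of $w_1,\dots,w_{i-1}$. Each counterexample has at most one prefix of this form. □

### 3.4. The Threshold

**Theorem 1.** *For all $s\ge2$, $q\in(0,1)$ and $\gamma>0$, there are $r$ and $B$ such that, with probability at least $1-\gamma$, the unstopped run of L\* on $C_r$ under $\mathcal D_q$ satisfies*

$$e_i\ge b_i:=i^{-\alpha}\exp\bigl(-B\sqrt{1+\ln i}\,\bigr)\qquad\text{for all }i\ge1 .$$

**Proof.** Choose $r$ with $\mathbb P[\Gamma]\ge1-\gamma$, and assume $\Gamma$. Let $k\ge1$ be least with $s^{k^2}\ge2i$. Level $k$ has at least $s^{k^2}$ lessons of safe nodes. By Proposition 1, $A_i$ rejects at least half of them. Each has length $k^2+O(k)$, with a constant depending on $r$. Thus

$$e_i\ge\tfrac12(1-q)\,s^{k^2}\beta^{k^2+O(k)}=\tfrac12(1-q)\,s^{-\alpha k^2}\beta^{O(k)}.$$

The bound follows from $(k-1)^2\le\log_s(2i)$. □

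**Theorem 2.** *Fix $\epsilon,\delta$ and use the standard schedule. Under $\mathcal D_q$, L\* terminates almost surely on every language if and only if $q\le1/s$.*

*Moreover, if $q>1/s$ and $\gamma\in(0,1)$, there is a decidable target for which $\mathbb P[\tau=\infty]$ is positive for all $\epsilon,\delta$, and exceeds $1-\gamma$ for all sufficiently small $\epsilon$.*

**Proof.** If $q\le1/s$, then $\alpha\ge1$. Put $\eta=\epsilon\ln t/(2t)$ in (2). Lemma 2 gives $\mathbb EN(\eta)=O(t/\ln t)$, while $(1-\eta)^{-\mu_t}=t^{(\ln2)/2+o(1)}$. Hence $\mathbb P[\tau\ge t]\to0$.

If $q>1/s$, then $\alpha<1$. Apply Theorem 1 with $\gamma/2$. By (1),

$$\mathbb P[\tau=\infty]\ge(1-\gamma/2)\prod_{i\ge1}\bigl(1-2^{-ib_i/\epsilon}\bigr).$$

Since $ib_i=i^{1-\alpha-o(1)}$, the series $\sum_i2^{-ib_i/\epsilon}$ converges, so the product is positive. By dominated convergence, the series tends to zero as $\epsilon\to0$, and the product tends to one. □

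### 3.5. Characterization of the Terminating Schedules

When the distribution may be chosen freely, a simpler target suffices:

$$K=\{10\}\cup\{\,0^k1\,yy\,10^k : k\ge2,\ |y|=k^2\,\}.$$

We call its words other than $10$ *long*. The next property is a form of reversibility, in the sense of [7].

**Lemma 5.** *Any two residuals $u^{-1}K=\{v:uv\in K\}$ are equal or disjoint.*

**Proof.** Let $uv\in K$. We show that $v$ determines $u^{-1}K$. If $v=10$, then $u=\lambda$. If $v\in0^*$, the residual is $\{v\}$. Otherwise, the final run of zeros in $v$ determines $k$. If $|v|\le k^2+k+1$, then $u$ contains the first copy of $y$, and the residual is again $\{v\}$. If $v$ is longer, it contains the second copy and determines $u$. □

**Theorem 3.** *L\* with schedule $(\mu_i)$ terminates almost surely for every language and every distribution if and only if $\liminf_i\mu_i/\ln i<\infty$.*

**Proof.** Suppose $\mu_t\le B\ln t$ for infinitely many $t$. Fix $\eta>0$ with $(1-\eta)^{-B}\le\sqrt e$. For those $t$, (2) gives $\mathbb P[\tau\ge t]\le(\mathbb EN(\eta)+\sqrt t)/t$. This tends to zero by Lemma 2.

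Conversely, suppose $\mu_i/\ln i\to\infty$. Take the target $K$, on which $A_1$ and $A_2$ are as in Lemma 4 when $w_1=10$. Consider the event that $w_1=10$ and $w_2=010$. No word of $K$ extends $010$. So from then on the zero row is a rejecting sink, and closing steps add only nonzero rows.

By Lemma 5, equal nonzero rows imply equal residuals, so the induction in Claim B applies to every accepted word. If $A_i$ accepts $0^k1yy10^k$, then $0^k1y$ has a nonzero row, which means that $y10^k$ is a column. Only $0^k1y$ is completed to a word of $K$ by this column. Hence it was in $S$, with the zero row, just before the column was created. It is thus a prefix of a counterexample. Consequently, $A_i$ accepts at most $i-1$ long words.

We now choose a distribution with a slowly decreasing tail, as in classical lower bounds [8]. Pick $t_1<t_2<\cdots$ such that $2\ln i/\mu_i\le2^{-j-2}$ for $i\ge t_j$. Take disjoint sets $W_j$ of $2t_{j+1}$ long words, and spread mass $2^{-j-1}$ uniformly over $W_j$. Give mass $1/4$ to each of $10$ and $010$.

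The event above has positive probability. On it, all $e_i$ are positive, and $e_i\ge2^{-j-2}$ for $t_j\le i<t_{j+1}$. Hence $(1-e_i)^{\mu_i}\le i^{-2}$ for $i\ge t_1$, and (1) is positive. □

**Corollary 1.** *With $\mu_i=\lceil\epsilon^{-1}\ln(i(i+1)/\delta)\rceil$, L\* terminates almost surely for every language and distribution. Its output has error at most $\epsilon$ with probability at least $1-\delta$.*

**Proof.** Termination follows from Theorem 3. A hypothesis of error above $\epsilon$ passes test $i$ with probability at most $\delta/(i(i+1))$, and these numbers sum to $\delta$. □

Dividing $\delta$ polynomially among the tests is a standard way to save samples [9]. Here it also decides whether the algorithm stops. With this schedule, the checking procedure of [1] needs no state bound to terminate almost surely, and the automaton it returns has passed **EQ**.

## 4. Learning from Counterexample Suffixes

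We now keep the standard schedule and change the learner.

### 4.1. Column-L*: A Breadth-First Variant

Algorithm 1 processes counterexamples by the rule of Rivest and Schapire [10]. It differs from their algorithm in rebuilding the states breadth-first at each iteration. States are words, and $[u]$ denotes the state that the current hypothesis reaches on $u$.

**Algorithm 1: Column-L\***

```
1  E ← {λ}
2  for i = 1, 2, ... do
3      S ← the list (λ)
4      for each x in S, in order of insertion, and each b in Σ do
5          if no word of S has the row of xb then append xb to S
6          send x, on letter b, to the word of S with the row of xb
7      A_i ← this DFA, with initial state λ and accepting set S ∩ C
8      if A_i passes EQ then return A_i
9      write w_i = u'bv, with b in Σ and C([u']bv) ≠ C([u'b]v)
10     E ← E ∪ {v}
```

The inner loop ends because there are at most $2^{|E|}$ rows. To see that line 9 can be carried out, write $w_i=uv$. The value $C([u]v)$ equals $C(w_i)$ for $u=\lambda$ and $A_i(w_i)$ for $u=w_i$, so it changes at some letter. Any rule for selecting such a letter is allowed.

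With $u=u'b$ as in line 9, we call $(u,v)$ the *split* and $([u']b,[u])$ the *pair of $u$*. Breadth-first search ensures that a transition increases length by at most one. Hence:

**(‡)** The two words in the pair of $u$ have length at most $|u|$ and have equal rows. The new column $v$ separates them.

On a regular target with $n$ states, each new column strictly refines the partition of those states by rows. So there are at most $n-1$ counterexamples, and the algorithm remains polynomial.

### 4.2. Analysis of the Number of Inaccurate Hypotheses

Call $\mathcal D$ *product-dominated* if $\mathcal D(uv)\le f(u)g(v)$ for all $u,v$, where $f,g\ge0$ and the sums

$$F_J=\sum_{|u|\ge J}|u|f(u),\qquad G_J=\sum_{|v|\ge J}g(v)$$

are finite for $J=0$. For $\mathcal D_q$, take $f(u)=\beta^{|u|}$ and $g=\mathcal D_q$. More generally, consider any finite probabilistic generator that stops almost surely from each state. One can take $f(u)$ to be the probability of the prefix $u$, and $g$ to be the sum of the word distributions of its states.

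**Theorem 4.** *If $\mathcal D$ is product-dominated, then for every language, every $\eta\in(0,1)$ and every integer $J\ge0$, Column-L\* satisfies*

$$\mathbb EN(\eta)\le4(s^J-1)+\frac{36\ln(2s)\,F_JG_J}{\eta}.$$

The proof combines an elimination argument for random counterexamples, in the spirit of [11], with a quadratic potential like that in the perceptron theorem [12].

**Proof.** Call a split *deep* if $|u|,|v|\ge J$. Call an iteration with $e_i>\eta$ *deep* if, given the past, its split is deep with probability at least $1/2$. Call the other iterations with $e_i>\eta$ *shallow*.

There are at most $s^J-1$ words shorter than $J$. By (‡), a split with $|v|<J$ makes one of them a new column. A split with $|u|<J$ strictly refines their partition by rows. So at most $2(s^J-1)$ splits are not deep, and the expected number of shallow iterations is at most $4(s^J-1)$.

For a deep iteration $i$ and a deep split $(u,v)$, let $p_i(u,v)$ be the conditional probability of that split. Otherwise put $p_i(u,v)=0$. Then

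$$p_i(u,v)\le f(u)g(v)/\eta.\tag{3}$$

Set $p_i(v)=\sum_up_i(u,v)$ and $\Theta_i(v)=\sum_{j<i}p_j(v)$. Extend both additively to sets of words.

For words $x,x'$, let $V(x,x')=\{v:C(xv)\ne C(x'v)\}$. Let $E_i$ be the set of columns used for $A_i$. Put $\pi(x)=\frac12(2s)^{-|x|}$, so that $\sum_x\pi(x)=1$, and define

$$M_i=\sum_{x,x'}\pi(x)\pi(x')\,\mathbf 1[V(x,x')\cap E_i=\emptyset]\,\exp\bigl(\Theta_i(V(x,x'))\bigr).$$

Iteration $i$ adds a column from a given set $V$ with conditional probability at least $p_i(V)$. Since $(1-p)e^p\le1$, the process $M_i$ is a nonnegative supermartingale with $M_1\le1$. Ville's maximal inequality gives $\mathbb P[\sup_iM_i\ge e^t]\le e^{-t}$. Hence $Z=\max(0,\ln\sup_iM_i)$ satisfies $\mathbb EZ\le1$.

For $u\ne\lambda$, let $V_{i,u}=V(x,x')$, where $(x,x')$ is the pair of $u$ in $A_i$. By (‡), this set is disjoint from $E_i$ and contains every $v$ with $p_i(u,v)>0$. Its term in $M_i$ is at most $e^Z$, so

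$$\Theta_i(V_{i,u})\le Z+\ln4+2|u|\ln(2s).\tag{4}$$

Now define $Q_i=\sum_v\Theta_i(v)^2/g(v)$, summing over $|v|\ge J$ with $g(v)>0$. It changes only at deep iterations. By (3) and (4),

$$\begin{aligned}
Q_{i+1}-Q_i&=\sum_{u,v}\frac{p_i(u,v)}{g(v)}\bigl(2\Theta_i(v)+p_i(v)\bigr)\\
&\le\frac1\eta\sum_{|u|\ge\max(J,1)}f(u)\bigl(2\Theta_i(V_{i,u})+1\bigr)\\
&\le\frac{F_J}{\eta}\bigl(2Z+7\ln(2s)\bigr).
\end{aligned}$$

After $n$ deep iterations, the total mass of $\Theta$ is at least $n/2$. The Cauchy–Schwarz inequality gives

$$\frac{n^2}{4}\le G_JQ\le\frac{nF_JG_J}{\eta}\bigl(2Z+7\ln(2s)\bigr).$$

So there are at most $4F_JG_J(2Z+7\ln(2s))/\eta$ deep iterations. Taking expectations and using $\mathbb EZ\le1\le\ln(2s)$ completes the proof. □

**Corollary 2.** *Under any product-dominated distribution, Column-L\* with the standard schedule terminates almost surely on every language. In fact, $\sup_C\mathbb P[\tau\ge t]\to0$ as $t\to\infty$. The output has error at most $\epsilon$ with probability at least $1-\delta$.*

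**Proof.** Take $\eta=1/(2\mu_t)$, so that $(1-\eta)^{-\mu_t}\le2$. By (2) and Theorem 4,

$$\mathbb P[\tau\ge t]\le\frac{4s^J+72\ln(2s)F_JG_J\,\mu_t}{t}.$$

The ratio $\mu_t/t$ is bounded, and $F_JG_J\to0$. Let $t\to\infty$ and then $J\to\infty$. The PAC guarantee follows from $\sum_ie^{-\epsilon\mu_i}\le\delta$. □

## 5. Case Studies

### 5.1. Learning Curves under Geometric Sampling

For $\mathcal D_q$ we have $F_J\le(J+1)q^J/(1-q)^2$ and $G_J=q^J$. With $J=0$, Theorem 4 gives

$$\mathbb EN(\eta)\le\frac{36\ln(2s)}{(1-q)^2\,\eta}$$

for every target. Optimizing $J$ gives the exact exponent.

**Theorem 5.** *Fix $s$ and $q$. Under $\mathcal D_q$, as $\eta\to0$,*

$$\sup_C\mathbb EN(\eta)=\begin{cases}\eta^{-1/\alpha+o(1)}&\text{for L*},\\[2pt] \eta^{-1/(1+2\alpha)+o(1)}&\text{for Column-L*}.\end{cases}$$

**Proof.** The first line follows from Lemma 2 and Theorem 1. For the upper bound in the second, apply Theorem 4 with the least $J$ such that $s^J\ge\eta^{-1/(1+2\alpha)}$.

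For the lower bound, use the target $K$. At iteration $i$ there are $i$ columns. By Lemma 5, distinct nonzero rows have disjoint supports, so $A_i$ has at most $i+1$ states. Let $k\ge2$ be least with $s^{k^2}\ge2(i+1)$. For at least half of the words $y$ of length $k^2$, there is another word $y'$ of that length such that $0^k1y$ and $0^k1y'$ reach the same state. Then $A_i$ misclassifies $0^k1yy10^k$ or $0^k1y'y10^k$. Different choices of $y$ give different errors. Hence

$$e_i\ge\tfrac12(1-q)s^{k^2}\beta^{2k^2+2k+2}=i^{-1-2\alpha-o(1)},$$

which gives the required bound on $N(\eta)$. □

For example, take the four-letter DNA alphabet of [1] and the value $q=0.99$ used in [4]. The two asymptotic exponents are about $138$ and $0.99$. For this alphabet, the threshold of Theorem 2 corresponds to a mean word length of only $1/3$.

### 5.2. Noisy Black-Boxes

Ye et al. [4] run the Kearns–Vazirani learner [13], which adds one state per iteration, on languages whose labels have been flipped at random. They cap the number of iterations. Without a cap, that learner can indeed diverge, whereas Corollary 2 applies to the same targets.

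**Proposition 2.** *Let $q>1/s$. Obtain $C$ from any fixed language by flipping each label independently with probability $p\in(0,1/2]$. For almost every such $C$, any learner whose $i$-th hypothesis has at most $i+1$ states satisfies $\mathbb P[\tau=\infty]>0$ under $\mathcal D_q$ and the standard schedule.*

**Proof.** Let $n$ be least with $s^n\ge i\ln^2i$. By the Chernoff bound, a fixed DFA makes fewer than $ps^n/2$ errors on $\Sigma^n$ with probability at most $\exp(-ps^n/8)$. There are $\exp(O(i\ln i))$ DFA with at most $i+1$ states. By the Borel–Cantelli lemma, almost surely, for all large $i$, each of them has error at least $(1-q)pq^n/2=i^{-\alpha-o(1)}$. In particular, every DFA has positive error. As $\alpha<1$, the product in (1) is positive. □

## 6. Related Work

The closest works are [1,3,4]. They observe that termination is not guaranteed on nonregular targets and add a cutoff. Time and size limits play the same role in the white-box method of Weiss, Goldberg and Yahav [14]. The recent tree-automata learner of da Silva and Yovine [15] uses the standard schedule and returns the first disagreement in the sample, as we do. Its termination is stated for targets described by a tree automaton. To our knowledge, the probability of termination on arbitrary languages has not been analyzed before.

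Angluin and Dohrn [16] studied exact learning from random counterexamples for finite classes. Bhatia [11] showed that any consistent learner over a finite class $H$ reaches error $\eta$ within $O(\eta^{-1}\log(|H|/\delta))$ expected queries. Later work gives suitably designed learners with bounds in terms of Littlestone dimension [17,18]. Both parameters are infinite in our setting. Theorem 4 applies elimination to pairs of access words instead of whole hypotheses, so the complexity of the target disappears from the bound.

Adding counterexample suffixes as columns is due to Rivest and Schapire [10] and to Maler and Pnueli [19]. On a regular target with $n$ states, these rules share with L* the bound of $n$ equivalence queries. Theorem 5 separates L* from a suffix-based learner by their worst-case learning exponents. Product structure has also been exploited by Gopalan, Klivans and Meka [20], who learn approximating branching programs with queries. Their goal is a running-time bound for targets with small prefix covers.

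## 7. Conclusions

Nonregularity alone does not determine whether PAC automata learning stops. With the standard schedule and geometric sampling, L* stops almost surely on every language exactly when $q\le1/|\Sigma|$, and its worst-case learning exponent is that of memorization. A logarithmic schedule restores termination under every distribution. Column-L* restores it with the standard schedule under every product-dominated distribution.

These results count iterations. A hypothesis of Column-L* may have up to $2^i$ states, so a state bound remains useful for controlling memory and readability. The proof of Theorem 4 relies on short access words. We do not know whether Corollary 2 also holds for the Rivest–Schapire algorithm without the breadth-first rebuild.
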